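# A SHORT PROOF OF CERTIFIED STATE REUSE FOR SEQUENTIAL ROBUST TENSOR SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

VPM-RFW is a Frank-Wolfe method that starts each robust tensor sampling task from a stored primal-dual state or from a cold state. Its main theorem says that a completed certified run returns an $\epsilon$-stationary point within an oracle cost computed in advance. We give a short, self-contained proof for the same algorithm, with the same constants and no additional hypotheses. The saddle inequalities of the inner problem supply both the gradient formula and the transfer of the stored value bound. One tracking estimate along each Frank-Wolfe segment then validates the gap certificate, forces descent, and bounds the next inner solve. The proof needs no conic duality theorem, no Danskin theorem, and no theory of maximal monotone operators. It also shows that the original cost certificate is $O(\epsilon^{-2})$, which improves the stated order $O(\epsilon^{-2}\log^2(1/\epsilon))$.

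## 1 INTRODUCTION

When related sampling problems are solved in sequence, the state reached on one task is a natural starting point for the next. The manuscript *Certified Primal-Dual State Reuse for Sequential Robust Tensor Sampling* (Anonymous, n.d.), called the source below, attaches a guarantee to this practice. Its algorithm assigns a cost bound to every eligible initialization and runs Frank-Wolfe (FW) from the cheapest. Its main result, Theorem 3, states that a completed run reaches the requested stationarity within that bound.

The original proof first develops a theory of the robust value function. It establishes strong duality, truncates the dual domain, differentiates the resulting min-max formula by two applications of Danskin's theorem, and patches local solution branches into a smoothness theorem. It then combines an inexact FW theorem with a proximal-point analysis based on maximal monotonicity. This route passes through Theorems 1, 5, 6, 8–10 and 16–18 of the source.

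Much of this can be avoided, because a certified run visits only points that already carry a KKT solution. Two such solutions can be compared by pairing the multiplier of one with the primal point of the other. No dual function has to be constructed or differentiated.

This paper contributes the following.

1. **One comparison for tasks and designs.** The same saddle inequalities handle a change of task and a change of design.
2. **One estimate for the run.** We bound the distance from the computed inner state to the KKT solution as the design moves along an FW segment. The theorem follows by reading this bound at the start of the segment, at its end, and on average.
3. **A sharper order.** Every inner solve after the first starts within three times its target accuracy. Its cost is therefore bounded independently of $\epsilon$.

## 2 RELATED WORK

The source is the closest work and contains the only earlier proof of the theorem known to us. The model, algorithm and constants are taken from it. We also retain its elementary estimates for the problem data, the multiplier and the cross-task residual, and its allocation of the error budget. The endpoint case of our tracking estimate appears in its Appendix G.8.

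Duality for minimax problems with coupled linear constraints is studied by Tsaknakis et al. (2023), and strong regularity is due to Robinson (1980). Differentiating a saddle value directly from the saddle inequalities is a known device, used in the envelope theorems of Milgrom & Segal (2002). Our uniqueness argument is the classical observation that a monotone map is single-valued wherever it is lower semicontinuous (Kenderov, 1975). Here these two devices replace the source's analysis of the dual problem.

The telescoping argument for nonconvex FW follows Lacoste-Julien (2016). Inexact gradients are treated by Freund & Grigas (2016) and, for nonconvex objectives, by Hu (2026). The proximal contraction calculation comes from Rockafellar (1976) and Leventhal (2009), and the projected fixed-point iteration is standard (Facchinei & Pang, 2003). Warm starts are also known to improve the complexity of bilevel methods (Arbel & Mairal, 2021). We claim none of these ingredients as new, and we prove each in the form required.

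## 3 SEQUENTIAL ROBUST TENSOR SAMPLING

### 3.1 Relaxed sampling model

Symbols without a task index refer to the current task, and the subscript $i$ marks an earlier task. A relaxed design $x=(x_1,\dots,x_R)$ belongs to

$$\mathcal P=\Big\{x:\ x_r\in[0,1]^{N_r},\ \ \mathbf 1^\top x_r\ge \ell_r^{\min}\ \ \forall r,\ \ \textstyle\sum_r\mathbf 1^\top x_r=L\Big\}\subset\mathbb R^N .$$

This polytope is shared by all tasks and has diameter $D$. The vector $f(x)\in\mathbb R^J$ collects the scenario scores. Its $j$th entry is

$$\prod_{r=1}^R\Big(\operatorname{diag}(W_j^{(r)})^\top x_r+x_r^\top (W_j^{(r)})^\circ x_r\Big),$$

where $W_j^{(r)}$ contains the squared inner products of the candidate rows, and $\circ$ sets the diagonal to zero. The Jacobian $\mathbf J$ of $f$ satisfies

$$\|\mathbf J(x)\|\le M_J,\qquad \|\mathbf J(x)-\mathbf J(x')\|\le L_J\|x-x'\|\qquad(x,x'\in\mathcal P).\tag{1}$$

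Appendix A checks the source's explicit values of these constants.

### 3.2 Robust objective

Let $Y$ be the probability simplex in $\mathbb R^J$ and let $\mathcal K$ be a closed convex cone. Both are shared by all tasks. With $\mu>0$, put

$$\psi(y)=\tfrac\mu2\|y-y^0\|^2,\qquad h(x,y)=\langle y,f(x)\rangle-\psi(y),\qquad g(x,y)=Ay+Bx-b .$$

The robust value and its FW gap are

$$\Phi(x)=\max\{h(x,y):y\in Y,\ g(x,y)\in\mathcal K\},\qquad \mathcal G(x)=\max_{v\in\mathcal P}\langle x-v,\nabla\Phi(x)\rangle .$$

Fix bounds $M^-\le h\le M^+$ on $\mathcal P\times Y$. Set $C=(M^+-M^-)/\sigma$, where $\sigma$ is the feasibility margin in Assumption 1 below.

## 4 VPM-RFW

### 4.1 Primal-dual state and regularity

The Lagrangian is $\mathcal L(x,\lambda,y)=h(x,y)+\langle\lambda,g(x,y)\rangle$. A state is a pair $z=(y,\lambda)$ in $\mathcal Z=Y\times\mathcal K^*$, where $\mathcal K^*$ is the dual cone. With $N_{\mathcal Z}$ the normal cone, define

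$$H(x,z)=\begin{bmatrix}\nabla\psi(y)-f(x)-A^\top\lambda\\ g(x,y)\end{bmatrix},\qquad \mathcal T_x(z)=H(x,z)+N_{\mathcal Z}(z).$$

A *KKT point at $x$* is a zero of $\mathcal T_x$. The map $H(x,\cdot)$ is affine, and its linear part is $\operatorname{diag}(\mu I,0)$ plus a skew-symmetric matrix. Hence $H(x,\cdot)$ and $\mathcal T_x$ are monotone. Let $L_H$ be a Lipschitz constant of $H(x,\cdot)$.

A *localization with constant $\kappa$* at a KKT point $z$ is a pair of neighborhoods $\mathcal W\ni z$ and $\mathcal U\ni0$ such that $u\mapsto\mathcal T_x^{-1}(u)\cap\mathcal W$ is single-valued and $\kappa$-Lipschitz on $\mathcal U$. This is Robinson's strong regularity. We call $x\in\mathcal P$ *regular* if it has a KKT point $z^\star(x)=(y^\star(x),\lambda^\star(x))$ with such a localization, for the constant $\kappa$ declared for the task. Define

$$L_g=M_J+\|B\|,\qquad L_z=\kappa\sqrt{M_J^2+\|B\|^2},\qquad L_\Phi=L_J+L_gL_z .$$

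### 4.2 Memory and initialization

The record of task $i$ contains a design $\bar x_i\in\mathcal P$ and a state $\bar z_i=(\bar y_i,\bar\lambda_i)\in\mathcal Z$. This state lies within a certified distance $e_i$ of the KKT point $z_i^\star=(y_i^\star,\lambda_i^\star)$ of task $i$ at $\bar x_i$. The record also contains $\bar U_i$, the maximum over $Y$ of the tangent plane to $\mathcal L_i(\bar x_i,\bar\lambda_i,\cdot)$ at $\bar y_i$. By concavity,

$$\mathcal L_i(\bar x_i,\bar\lambda_i,y)\le\bar U_i\qquad(y\in Y).\tag{2}$$

Any other $\bar U_i$ satisfying (2) is also allowed.

Let $\bar C=\max\{C,C_i\}$ and $\Delta_i^{\rm ten}\ge\sup\|f-f_i\|_\infty$, where all suprema are over $\mathcal P\times Y$. The transfer constants are the following quantities, or any upper bounds on them:

$$\begin{aligned}V_i&=\Delta_i^{\rm ten}+\sup|\psi-\psi_i|+\bar C\sup\|g-g_i\|,\\ \Omega_i&=\sup\|f-f_i\|+\sup\|\nabla\psi-\nabla\psi_i\|+\bar C\|A-A_i\|+\sup\|g-g_i\|.\end{aligned}$$

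Each action specifies a starting design, a starting state, and two numbers $\widehat\Delta$ and $d_0$. Below, $\kappa_i$ is the regularity constant declared for transfer from task $i$.

| Action | Design $x_0$ | Starting state | $\widehat\Delta$ | $d_0$ |
|---|---|---|---|---|
| Cold | any point of $\mathcal P$ | $(y,0)$ with $y\in Y$ | $M^+-M^-$ | $\sqrt{2+C^2}$ |
| History $i$ | $\bar x_i$ | $\bar z_i$ | $[\bar U_i+V_i-M^-]_+$ | $e_i+\kappa_i\Omega_i$ |

### 4.3 Algorithm

From now on, $x_t$ denotes the $t$th outer iterate. Given $\epsilon>0$, take an inner tolerance $\epsilon_z>0$, a step $\gamma\in(0,1]$ and an integer $T\ge1$ with

$$4DL_g\epsilon_z\le\epsilon,\qquad 2L_\Phi D^2\gamma\le\epsilon,\qquad 4\widehat\Delta\le\gamma T\epsilon .\tag{3}$$

Put $d_t=\epsilon_z+L_z\gamma D$ for $t\ge1$. The source takes $\epsilon_z=\epsilon/(4DL_g)$ when $DL_g>0$. It then takes the largest admissible $\gamma$ for which $d_1$ is at most a verified basin radius $r^{\rm ppa}>\epsilon_z$, and the smallest admissible $T$. Our proof covers every choice satisfying (3).

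The inner solver uses a proximal parameter $\alpha>0$ and a declared error-bound constant $\kappa_{\rm ms}>0$. Let $L_\alpha=L_H+1/\alpha$, choose $0<\eta<2/(\alpha L_\alpha^2)$, and set

$$\chi=(1+\alpha^2/\kappa_{\rm ms}^2)^{-1/2},\qquad \rho=(1-2\eta/\alpha+\eta^2L_\alpha^2)^{1/2}.$$

Both numbers lie in $(0,1)$. A *stage* from $z$ iterates the map

$$S_z(w)=\operatorname{Proj}_{\mathcal Z}\big(w-\eta[H(x,w)+(w-z)/\alpha]\big),$$

starting at $w=z$, and passes its last iterate to the next stage. An *inner solve with radius $d$* runs $k(d)$ stages of $n(d)$ steps, where

$$k(d)=\left\lceil\frac{\log_+(2d/\epsilon_z)}{|\log\chi|}\right\rceil,\qquad n(d)=\left\lceil\frac1{|\log\rho|}\log\frac{(1+\chi)(2d+\epsilon_z)}{(1-\chi)\epsilon_z}\right\rceil$$

and $\log_+u=\log\max\{1,u\}$. A stage may stop early when it is certified to be within $(1-\chi)\epsilon_z/2$ of the fixed point of $S_z$. The solve may stop early when accuracy $\epsilon_z$ is certified. It uses at most $N^{\rm in}(d)=k(d)n(d)$ first-order steps.

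Give each call to the linear minimization oracle (LMO) weight $w_{\rm LMO}\ge0$ and each first-order step weight $w_{\rm FO}\ge0$. The certificate of an action $a$ is

$$\mathcal C_a=w_{\rm LMO}T+w_{\rm FO}\big[N^{\rm in}(d_0)+(T-1)N^{\rm in}(d_1)\big],\tag{4}$$

or $+\infty$ if its prerequisites are not verified. These are the certificates (10) and (62) of the source.

**Algorithm 1** (core run).

1. Select an action attaining $\mathcal C^\star=\min_a\mathcal C_a$.
2. For $t=0,\dots,T-1$:
   - Run an inner solve at $x_t$ with radius $d_t$, obtaining $\hat z_t=(\hat y_t,\hat\lambda_t)$. Start from the action's state if $t=0$, and from $\hat z_{t-1}$ otherwise.
   - Form $\hat g_t=\mathbf J(x_t)^\top\hat y_t+B^\top\hat\lambda_t$ and compute $v_t\in\arg\min_{v\in\mathcal P}\langle\hat g_t,v\rangle$.
   - Record $\overline{\mathcal G}_t=\langle x_t-v_t,\hat g_t\rangle+D\delta_t$. Here $\delta_t$ is $L_g\epsilon_z$ or any smaller verified bound on $\|\hat g_t-\nabla\Phi(x_t)\|$.
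   - Set $x_{t+1}=x_t+\gamma(v_t-x_t)$ and submit $[x_t,x_{t+1}]$ to the trajectory guard, which checks regularity and the basin conditions.
3. Return and store the iterate $\bar x=x_t$ with the smallest $\overline{\mathcal G}_t$, together with $\hat z_t$.

## 5 THEORETICAL ANALYSIS

### 5.1 Saddle inequalities and the KKT path

**Assumption 1.** *Each task has a margin $\sigma>0$ such that $g(x,Y)-\mathcal K$ contains the closed ball of radius $\sigma$ about the origin, for every $x\in\mathcal P$.*

**Lemma 1.** *If $(y,\lambda)$ is a KKT point at $x\in\mathbb R^N$, then*

$$\mathcal L(x,\lambda,y')\le\Phi(x)=h(x,y)\le\mathcal L(x,\lambda',y)\qquad\text{for all }(y',\lambda')\in\mathcal Z.\tag{5}$$

*If also $x\in\mathcal P$ and Assumption 1 holds, then $\|\lambda\|\le C$.*

The pair $(y',\lambda')$ need not satisfy the coupling constraint. It can therefore come from another design or another task.

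**Lemma 2.** *At a regular point $x$, the KKT point is unique and $\Phi$ is differentiable, with*

$$\nabla\Phi(x)=\mathbf J(x)^\top y^\star(x)+B^\top\lambda^\star(x).\tag{6}$$

*On every segment of regular points, $z^\star$ is $L_z$-Lipschitz.*

Both lemmas are proved in Appendix B.

### 5.2 Solver complexity and guarantees

**Lemma 3.** *Each map $S_z$ has a unique fixed point. Suppose that an inner solve with radius $d$ at a regular point $x$ starts within distance $d$ of $z^\star(x)$, and that the fixed point $p$ of each stage satisfies*

$$\|p-z^\star(x)\|\le\kappa_{\rm ms}\operatorname{dist}(0,\mathcal T_x(p)).\tag{7}$$

*Then the solve ends within distance $\epsilon_z$ of $z^\star(x)$.*

The source's theorem assumes the transfer and solver prerequisites of the selected action. It applies on the event that the run finishes without guard rejection, budget exhaustion or fallback. We use only the following parts of those hypotheses.

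**Assumption 2.** *The run completes its $T$ iterations, and:*

*(a) Every point of each segment $[x_t,x_{t+1}]$, $t<T$, is regular.*

*(b) If the inner solve at $x_t$ starts within distance $d_t$ of $z^\star(x_t)$, then the fixed points of its stages satisfy (7).*

*(c) If history $i$ is selected, there is a localization $(\mathcal W,\mathcal U)$ at $z^\star(x_0)$ with constant $\kappa_i$ such that $z_i^\star\in\mathcal W$ and $(H-H_i)(x_0,z_i^\star)\in\mathcal U$.*

Part (a) is enforced by the trajectory guard, and part (c) is the pairwise localization test. Both belong to the source's Assumption 2. Part (b) is the defining property of the verified basin (its Appendix E.4), since eligibility and the step rule give $d_t\le r^{\rm ppa}$. It also covers the global error bound that the source permits for a cold start in its Corollary 3. That each solve does start within distance $d_t$ is proved below.

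**Theorem 1** (Theorem 3 of the source). *Suppose that the cold action has a finite certificate and that Assumptions 1 and 2 hold. Then Algorithm 1 returns a visited point $\bar x$, and its weighted number of LMO calls and first-order steps is $\mathrm{Cost}$, where*

$$\mathcal G(\bar x)\le\min_{t<T}\overline{\mathcal G}_t\le\epsilon,\qquad \mathrm{Cost}\le\mathcal C^\star .$$

*Every inner solve reaches accuracy $\epsilon_z$ within its allotted steps. In particular, the stored state has that accuracy.*

**Corollary 1.** *With the source's parameters and $DL_g>0$, we have $d_1\le3\epsilon_z$ and*

$$N^{\rm in}(d_1)\le\left\lceil\frac{\log6}{|\log\chi|}\right\rceil\left\lceil\frac{\log\big(7(1+\chi)/(1-\chi)\big)}{|\log\rho|}\right\rceil .$$

*Consequently, for fixed task and solver constants and a certified cold action, $\mathcal C^\star=O(\epsilon^{-2})$ as $\epsilon\to0$.*

Appendix C proves Lemma 3, the theorem and the corollary.

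## 6 DISCUSSION AND CONCLUSIONS

The main guarantee of VPM-RFW follows from three short lemmas and one estimate along the FW path. Beyond calculus and elementary convexity, the only result used is the contraction mapping principle. Table 1 lists the steps of the original proof that are replaced.

*Table 1: Replaced steps. Numbers on the left refer to the source.*

| Original proof | Present proof |
|---|---|
| Conic duality and dual truncation (Theorem 5, Propositions 3–4) | Inequalities (5), read from the KKT conditions |
| Uniform value transfer through the truncated dual (Theorem 1) | The single chain (8) |
| Two Danskin arguments and multiplier isolation (Theorem 9) | Inequalities (5) at two nearby designs, and monotonicity |
| Finite chart covers and branch patching (Proposition 11) | Pointwise regularity |
| Smoothness, inexact FW and continuation (Theorems 10, 16, 18, Appendix G.8) | Three readings of (9) |
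| Maximality through the sum theorem (Proposition 13) | The solver's own contraction produces the proximal point |

Like the original, Theorem 1 is conditional on a completed certified run and concerns the continuous output. The source's separate results on screening, fallback, retrieval and rounding are neither used nor reproved. The same holds for its value transfer bound at nonregular designs.

## A BASIC CONSTANTS

The proof works with any valid $M_J$, $L_J$, $\Delta_i^{\rm ten}$ and $L_H$. This appendix checks the values chosen in the source. Here $x_r$ again denotes a mode block.

On $\mathcal P$ we have $\|x_r\|_1\le\bar\ell_r:=\min\{N_r,L-\sum_{q\ne r}\ell_q^{\min}\}$. Fix a scenario and write $W$ for its mode-$r$ matrix. The mode factor has gradient $\operatorname{diag}W+2W^\circ x_r$ and Hessian $2W^\circ$. Its value, gradient and Hessian are thus bounded in norm by

$$m_r=\bar\ell_r\|\operatorname{diag}W\|_\infty+\bar\ell_r^2\|W^\circ\|_{\max},\quad m_r'=\sqrt{N_r}\big(\|\operatorname{diag}W\|_\infty+2\bar\ell_r\|W^\circ\|_{\max}\big),\quad m_r''=2\|W^\circ\|.$$

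By the product rule, the gradient and Hessian of the scenario score have norms at most

$$\Big[\sum_r\Big(m_r'\prod_{q\ne r}m_q\Big)^2\Big]^{1/2}\qquad\text{and}\qquad\sum_rm_r''\prod_{q\ne r}m_q+2\sum_{r<q}m_r'm_q'\prod_{l\ne r,q}m_l .$$

Taking the Euclidean norm of each bound over the scenarios gives $M_J$ and $L_J$.

Each mode factor is linear in $W$, so a change of task moves it by at most $(\bar\ell_r+\bar\ell_r^2)\|W-W_i\|_{\max}$. Let $\bar m_{j,q}$ bound the mode-$q$ factor of scenario $j$ in both tasks. Replacing one factor at a time shows that we may take

$$\Delta_i^{\rm ten}=\max_j\sum_r(\bar\ell_r+\bar\ell_r^2)\|W_j^{(r)}-W_{i,j}^{(r)}\|_{\max}\prod_{q\ne r}\bar m_{j,q}.$$

Finally, $\|\mu y-A^\top\lambda\|^2+\|Ay\|^2\le(2\mu^2+\|A\|^2)\|y\|^2+2\|A\|^2\|\lambda\|^2$. Hence $L_H^2=\max\{2\mu^2+\|A\|^2,\,2\|A\|^2\}$ is valid.

## B INNER MAXIMIZATION AND THE KKT PATH

### B.1 Proof of Lemma 1

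The first KKT block says that $y$ maximizes the concave function $\mathcal L(x,\lambda,\cdot)$ over $Y$. The second says that $\lambda$ minimizes $\langle\cdot,g(x,y)\rangle$ over the cone $\mathcal K^*$. Thus $g(x,y)\in\mathcal K^{**}=\mathcal K$ and $\langle\lambda,g(x,y)\rangle=0$. It follows that

$$\mathcal L(x,\lambda,y')\le\mathcal L(x,\lambda,y)=h(x,y)\le\mathcal L(x,\lambda',y).$$

For feasible $y'$, the left side is at least $h(x,y')$. So $h(x,y)=\Phi(x)$, which proves (5).

If $x\in\mathcal P$ and $\lambda\ne0$, Assumption 1 gives $y'\in Y$ with $g(x,y')-\sigma\lambda/\|\lambda\|\in\mathcal K$. Then $M^-+\sigma\|\lambda\|\le\mathcal L(x,\lambda,y')\le\Phi(x)\le M^+$. □

### B.2 Proof of Lemma 2

Write $z=(y,\lambda)=z^\star(x)$. For small $u$, regularity gives a state $z_u$ with $u\in\mathcal T_x(z_u)$ and $\|z_u-z\|\le\kappa\|u\|$.

*Uniqueness.* Let $\tilde z$ be any KKT point at $x$ and take $u=\tau(\tilde z-z)$ with small $\tau>0$. Monotonicity gives $\langle\tilde z-z,z_u-\tilde z\rangle\ge0$. Letting $\tau\downarrow0$ yields $\tilde z=z$.

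*Gradient.* For $x'\in\mathbb R^N$ near $x$, take $u=(f(x')-f(x),\,B(x-x'))$. Then $\mathcal T_{x'}=\mathcal T_x-u$, so $z_u=(y',\lambda')$ is a KKT point at $x'$. Applying (5) at $x$ and at $x'$ gives

$$\mathcal L(x',\lambda',y)-\mathcal L(x,\lambda',y)\ \le\ \Phi(x')-\Phi(x)\ \le\ \mathcal L(x',\lambda,y')-\mathcal L(x,\lambda,y').$$

The right side is $\langle y',f(x')-f(x)\rangle+\langle\lambda,B(x'-x)\rangle$. The left side is the same expression with $(y,\lambda')$ in place of $(y',\lambda)$. Since $z_u\to z$ as $x'\to x$, both equal $\langle\mathbf J(x)^\top y+B^\top\lambda,\,x'-x\rangle+o(\|x'-x\|)$. This proves (6).

*Lipschitz bound.* If the nearby point $x'$ is itself regular, uniqueness gives $z^\star(x')=z_u$. By (1),

$$\|z^\star(x')-z^\star(x)\|\le\kappa\|u\|\le L_z\|x'-x\|.$$

In particular, $z^\star$ is continuous on any segment $[a,b]$ of regular points. Let $c$ be the last point of this segment with $\|z^\star(c)-z^\star(a)\|\le L_z\|c-a\|$. If $c\ne b$, the local bound at $c$ and the triangle inequality give a later such point. Hence $c=b$. □

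## C INNER SOLVER AND ORACLE COMPLEXITY

### C.1 Proof of Lemma 3

The bracket in $S_z$ is affine in $w$. Its linear part $Q$ satisfies $\langle Qw,w\rangle\ge\|w\|^2/\alpha$ and $\|Q\|\le L_\alpha$. Expanding the square gives $\|(I-\eta Q)w\|\le\rho\|w\|$. Projection is nonexpansive, so $S_z$ is a $\rho$-contraction and has a unique fixed point $p$. The equation $p=S_z(p)$ means that $(z-p)/\alpha\in\mathcal T_x(p)$.

If $d\le\epsilon_z/2$, no stage is run and the claim holds. Otherwise write $z^\star=z^\star(x)$ and suppose that a stage starts at distance $e=\|z-z^\star\|\le d$. Monotonicity gives $\langle z-p,p-z^\star\rangle\ge0$, and (7) gives $\|p-z^\star\|\le(\kappa_{\rm ms}/\alpha)\|z-p\|$. Therefore

$$e^2\ge\|z-p\|^2+\|p-z^\star\|^2\ge\chi^{-2}\|p-z^\star\|^2 .$$

In particular $\|z-p\|\le d$. Since $\rho^{n(d)}d\le(1-\chi)\epsilon_z/2$, the stage ends within $(1-\chi)\epsilon_z/2$ of $p$. Its endpoint is then within $\chi e+(1-\chi)\epsilon_z/2\le d$ of $z^\star$. By induction, the distance after $k(d)$ stages is at most $\chi^{k(d)}d+\epsilon_z/2\le\epsilon_z$. □

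### C.2 Proof of Theorem 1

The cold certificate is finite, so the selected action has a finite certificate $\mathcal C^\star$, given by (4).

**Initialization.** We claim that $\Phi(x_0)-M^-\le\widehat\Delta$ and that the starting state lies within $d_0$ of $z^\star(x_0)$. For the cold action, this follows from $\Phi(x_0)\le M^+$, $\operatorname{diam}Y\le\sqrt2$ and $\|\lambda^\star(x_0)\|\le C$.

For history $i$, pair the old multiplier with the new maximizer $y^\star=y^\star(x_0)$:

$$\Phi(x_0)\le\mathcal L(x_0,\lambda_i^\star,y^\star)\le\mathcal L_i(x_0,\lambda_i^\star,y^\star)+V_i\le\mathcal L_i(x_0,\bar\lambda_i,y_i^\star)+V_i\le\bar U_i+V_i .\tag{8}$$

The four steps use, in order, (5) for the current task, the definition of $V_i$ with $\|\lambda_i^\star\|\le\bar C$, (5) for task $i$, and (2).

The two tasks share $N_{\mathcal Z}$, so $u=(H-H_i)(x_0,z_i^\star)$ belongs to $\mathcal T_{x_0}(z_i^\star)$. The triangle inequality gives $\|u\|\le\Omega_i$. Assumption 2(c) now yields $\|z_i^\star-z^\star(x_0)\|\le\kappa_i\Omega_i$. Adding the stored error $e_i$ proves the claim.

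**Tracking estimate.** Suppose that the solve at $x_t$ starts within distance $d_t$ of $z^\star(x_t)$. By Lemma 3 and Assumption 2(b), it ends within distance $\epsilon_z$. Put $x^\theta=x_t+\theta\gamma(v_t-x_t)$ for $\theta\in[0,1]$. Lemma 2 and Assumption 2(a) give

$$\|\hat z_t-z^\star(x^\theta)\|\le\epsilon_z+\theta L_z\gamma D .\tag{9}$$

By (6),

$$\nabla\Phi(x^\theta)-\hat g_t=\big(\mathbf J(x^\theta)-\mathbf J(x_t)\big)^\top y^\star(x^\theta)+\mathbf J(x_t)^\top\big(y^\star(x^\theta)-\hat y_t\big)+B^\top\big(\lambda^\star(x^\theta)-\hat\lambda_t\big).$$

Points of $Y$ have norm at most one, so (1) and (9) imply

$$\|\nabla\Phi(x^\theta)-\hat g_t\|\le L_g\epsilon_z+\theta L_\Phi\gamma D .\tag{10}$$

**At the end of the segment.** For $\theta=1$, (9) says that the next solve starts within distance $d_{t+1}$ of $z^\star(x_{t+1})$. By induction, (9) and (10) hold for all $t<T$, and solve $t$ reaches accuracy $\epsilon_z$ in at most $N^{\rm in}(d_t)$ steps. Adding the $T$ LMO calls gives $\mathrm{Cost}\le\mathcal C^\star$.

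**At the start of the segment.** For $\theta=0$, (10) shows that $\delta_t$ bounds the gradient error. Since $v_t$ maximizes $\langle x_t-v,\hat g_t\rangle$ over $v\in\mathcal P$, we get $\mathcal G(x_t)\le\overline{\mathcal G}_t$. Hence $\mathcal G(\bar x)\le\min_{t<T}\overline{\mathcal G}_t$.

**On average.** By (3), $D$ times the right side of (10) is at most $\epsilon/4+\theta\epsilon/2$, which has mean $\epsilon/2$ on $[0,1]$. Also $D\delta_t\le\epsilon/4$. The gradient is continuous on the segment by Lemma 2, so

$$\frac{\Phi(x_t)-\Phi(x_{t+1})}{\gamma}=\int_0^1\langle x_t-v_t,\nabla\Phi(x^\theta)\rangle\,d\theta\ \ge\ \langle x_t-v_t,\hat g_t\rangle-\frac\epsilon2\ \ge\ \overline{\mathcal G}_t-\frac{3\epsilon}4 .$$

Sum over $t<T$ and use $\Phi(x_T)\ge M^-$, the initialization claim, and (3):

$$\min_{t<T}\overline{\mathcal G}_t\le\frac{3\epsilon}4+\frac{\widehat\Delta}{\gamma T}\le\epsilon .\qquad\square$$

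### C.3 Proof of Corollary 1

Since $L_gL_z\le L_\Phi$, (3) gives $L_z\gamma D\le\epsilon/(2DL_g)=2\epsilon_z$. Thus $d_1\le3\epsilon_z$. Substituting this into the nondecreasing functions $k$ and $n$ gives the stated bound.

For the source's step rule, $1/\gamma=O(1/\epsilon)$. The cold action has $\widehat\Delta$ and $d_0$ independent of $\epsilon$, so it has $T=O(\epsilon^{-2})$ and $N^{\rm in}(d_0)=O(\log^2(1/\epsilon))$. By (4), $\mathcal C^\star\le\mathcal C_{\rm cold}=O(\epsilon^{-2})$. □
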